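# Strong Structural Controllability under Edge Additions: Tight Bounds and Extremal Graphs for Every Guaranteed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider directed linear networks with $n$ nodes, $m\ge1$ control nodes, arbitrary nonzero real edge weights, and free diagonal entries. For every $k$ with $m<k\le n$, we show that a network whose controllable subspace has dimension at least $k$ for all weights has at most
$$n^2-\binom{k-m}{2}-(n-k)\max\{k-2m,0\}$$
edges, self-loops included. The bound is tight, and we determine all graphs that attain it. Its case $k=n$ is the bound of Mousavi, Haeri, and Mesbahi for strongly structurally controllable networks. For $k<n$, it exceeds the largest edge count that zero forcing can certify by $(n-k)\min\{m,k-m\}$. We also obtain critical additive edge-sets for an explicit class of networks, and tight bounds for strong target controllability and for networks with a time-varying structure.

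## I. Introduction

A network is strongly structurally controllable (SSC) if it is controllable for every choice of nonzero edge weights. The notion goes back to Mayeda and Yamada [2]. When the diagonal entries are free, it holds exactly when the control nodes form a zero forcing set [3]. Mousavi, Haeri, and Mesbahi [1] used this criterion to measure robustness to edge additions. They showed that the edge-maximal SSC networks are their *perfect graphs*, each of which has $n^2-\binom{n-m}{2}$ edges [1, Theorems 5 and 6, Lemma 2].

That result locates the density at which full controllability is lost, but does not say how much controllability can survive beyond it. The usual measure is $\gamma(G)$, the smallest dimension of the controllable subspace over all admissible weights; see the survey [4, §4]. The size of the derived set of the control nodes is a lower bound on $\gamma(G)$ [5], and distance-based arguments can certify the control of further nodes [6].

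The closest work to ours is that of Abbas et al. [7], [8]. For Laplacian networks, they posed the problem of adding as many edges as possible while keeping the guaranteed dimension at least $k$, and approached it by preserving lower bounds on this dimension. In particular, the densest graphs with a derived set of size $k$ have
$$n^2-\binom{k-m}{2}-(n-k)(k-m) \tag{1}$$
edges, counting self-loops [8, Theorem 3.4]. These papers also use the distance bound of [9], which requires positive weights. Since $\gamma(G)$ can be much larger than the derived set, (1) is not an upper bound under the condition $\gamma(G)\ge k$.

In this paper, we work with $\gamma(G)$ itself, in the model of [1]. We prove that the maximum number of edges subject to $\gamma(G)\ge k$ is
$$M_k=n^2-\binom{k-m}{2}-(n-k)\max\{k-2m,0\}. \tag{2}$$
Thus, when $k=n-d\ge2m$, giving up $d$ dimensions allows exactly $dm+\binom d2$ more edges than a perfect graph has. When $k\le 2m$, the number of edges that must be absent does not depend on $n$. The binomial term in (2) parallels the known codimension bound for affine spaces of matrices with rank bounded below [10], which we do not use.

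In §III, we extend the chain construction of [1] to obtain graphs with $M_k$ edges. In §IV, we prove the upper bound by an algorithm that creates uncontrollable modes one at a time. The extremal graphs are classified in §V. Target controllability and linear time-varying (LTV) networks are treated in §VI, and §VII closes the paper.

## II. Notation and Preliminaries

*Notation:* We write $[a,b]$ for an interval of integers and $e_v$ for a standard basis vector. The vectors supported in a set $S$ form the space $\mathbb R^S$. The support of a subspace is the union of the supports of its vectors.

A graph $G$ has node set $V=[1,n]$ and edge set $E(G)\subseteq V\times V$. Its qualitative class is
$$\mathcal Q(G)=\{A\in\mathbb R^{n\times n}:\ \text{for } v\ne w,\ A_{wv}\ne0\Leftrightarrow (v,w)\in E(G)\}.$$
Self-loops do not affect $\mathcal Q(G)$, but are counted as edges, as in [1].

We fix a set $Z$ of $m\ge1$ control nodes, and put $W=V\setminus Z$ and $N=n-m$. In the zero forcing process, the nodes of $Z$ start black, and a black node with exactly one white out-neighbor forces that neighbor to become black. The final black set is the derived set.

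### A. Problem setup

The dynamics are
$$\dot\xi(t)=A(t)\xi(t)+Bu(t), \tag{3}$$
where the columns of $B$ are the vectors $e_v$, $v\in Z$. Unless stated otherwise, $A$ is constant. Define
$$\gamma(G)=\min_{A\in\mathcal Q(G)}\operatorname{rank}[B,AB,\ldots,A^{n-1}B].$$
The network is SSC exactly when $\gamma(G)=n$. Since $\gamma(G)\ge m$ always holds, we fix $k\in[m+1,n]$ and write
$$r=k-m,\qquad d=n-k,\qquad \mu=\min\{m,r\}.$$
Then $M_k=n^2-\psi(r)$, where
$$\psi(i)=\binom i2+(N-i)\max\{i-m,0\}.$$
The difference $\psi(i+1)-\psi(i)$ equals $i$ for $i<m$, and $N-i-1+m$ for $i\ge m$. Hence $\psi$ is strictly increasing on $[1,N]$.

## III. Lists of Forces and $k$-Constructed Graphs

In this section, we build graphs with $M_k$ edges and $\gamma\ge k$.

A *list of forces* $f_1\to w_1,\ldots,f_r\to w_r$ consists of distinct nodes $w_i\in W$ and distinct nodes $f_i\in Z\cup\{w_1,\ldots,w_{i-1}\}$. The *chain edges* $(f_i,w_i)$ form $m$ disjoint, possibly trivial, chains starting in $Z$. The set $Z\cup\{w_1,\ldots,w_r\}$ is the *core*, and the other $d$ nodes are *spare*.

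An integer $\theta\in[0,r-\mu]$ is a *sweep* if
$$f_1,\ldots,f_{\theta+\mu}\in Z\cup\{w_1,\ldots,w_\theta\}.$$
Equivalently, the forces numbered $\theta+1,\ldots,\theta+\mu$ lie on different chains.

**Definition 1.** Given a list of forces, assign a sweep $\theta(x)$ to each spare node $x$, so that any two assigned values differ by at most $\mu$. The associated *$k$-perfect graph* contains all pairs in $V\times V$ except:

1. $(f_i,w_j)$ with $i<j$;
2. $(f_i,x)$ with $x$ spare and $i\le\theta(x)$;
3. $(x,w_j)$ with $x$ spare and $j>\theta(x)+\mu$.

A spanning subgraph of it that contains the chain edges is *$k$-constructed*.

A $k$-perfect graph misses $\binom r2+d(r-\mu)=\psi(r)$ pairs, so it has $M_k$ edges. Such graphs always exist: extend the chains in cyclic order and take $\theta\equiv0$. For $k=n$, they are the perfect graphs of [1]. One further family is needed for the classification.

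**Definition 2.** Suppose that a $k$-perfect graph has a spare node $x$ with $\theta(x)=r-2m$ and a spare node with value $r-m$. Let $j\ge\theta(x)+2$ satisfy $j\le\theta(x')$ for every spare node $x'\ne x$. Exchanging the sets of out-neighbors of $x$ and $w_j$ gives a *twisted $k$-perfect graph*.

Twisted graphs also have $M_k$ edges. They occur only when $m\ge2$ and $3m\le k\le n-2$.

For example, let $(n,m,k)=(8,2,6)$, $Z=\{f_1,f_2\}$, $f_3=w_1$, and $f_4=w_2$. Take spare nodes with $\theta(x)=0$ and $\theta(x')=2$. The missing pairs are the six of type 1, together with $(x,w_3)$, $(x,w_4)$, $(f_1,x')$, and $(f_2,x')$. This graph has 54 edges, against 50 in (1), and its derived set is just $Z$. Exchanging the out-neighbors of $x$ and $w_2$ twists it.

We bound the dimension through the standard adjoint criterion, also used in [11]. Let $A(t)$ be piecewise continuous for $t_0\le t\le t_1$, where $t_0<t_1$. Let $\mathcal P$ be the space of solutions of $\dot p=-A(t)^Tp$ with $B^Tp\equiv0$. Every adjoint solution satisfies $\frac{d}{dt}(p^T\xi)=p^TBu$. Hence the subspace reachable at $t_1$ from $\xi(t_0)=0$ is the orthogonal complement of $\{p(t_1):p\in\mathcal P\}$, and has dimension $n-\dim\mathcal P$.

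Write a basis of $\mathcal P$ as the columns of a matrix with rows $\pi_v(t)$. At every time, the rows span a space of dimension $\dim\mathcal P$. Moreover,
$$\pi_v=0\quad(v\in Z),\qquad \dot\pi_v=-\sum_wA_{wv}\pi_w\quad(v\in V). \tag{4}$$

**Lemma 1.** Fix the data of Definition 1. Suppose that for almost every $t$, $A(t)\in\mathcal Q(G_t)$, where $G_t$ is $k$-constructed from these data. Then, on some open interval, the rows $\pi_x$ of the spare nodes span all rows. In particular, $\dim\mathcal P\le d$.

*Proof:* By lower semicontinuity of rank, there is an open interval $I$ on which $A$ is continuous and every subfamily of the rows has constant rank. If a row lies in the span of a subfamily at one time of $I$, it therefore does so throughout $I$. Its coefficients in a basis chosen from that subfamily are continuously differentiable.

Put $\Pi_i=\operatorname{span}\{\pi_x:x\text{ spare},\ \theta(x)<i\}$. We prove by induction on $i$ that, on $I$,
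$$\pi_{w_i}\in\Pi_i. \tag{5}$$

We first show that $\dot\pi_{f_i}\in\Pi_i$. This is clear if $f_i\in Z$. Otherwise $f_i=w_h$ with $h<i$, so $\dot\pi_{f_i}$ is a combination of the vectors $\pi_x$ and $\dot\pi_x$ with $\theta(x)<h$.

For such an $x$, the definition of a sweep gives $\theta(x)+\mu<i$. Hence every out-neighbor $w_j$ of $x$ has $j<i$, and every spare node $x'$ has $\theta(x')<i$. By (4) and the induction hypothesis, $\dot\pi_x\in\Pi_i$. Thus $\dot\pi_{f_i}\in\Pi_i$.

Equation (4) for $f_i$ now gives $A_{w_if_i}\pi_{w_i}\in\Pi_i$. The coefficient is nonzero at some time of $I$, which proves (5). ∎

**Theorem 1.** If $G$ is $k$-constructed or twisted $k$-perfect, then $\gamma(G)\ge k$.

*Proof:* The first case follows from Lemma 1. For the second, let $A\in\mathcal Q(G)$ be constant, and define $I$ and $\Pi_i$ as above. For $i\le r-m$, the proof of (5) uses only the equations of $f_1,\ldots,f_{r-m}$, which the twist does not change. So (5) holds in this range. In particular, $\pi_{w_j}\in\Pi_j=\operatorname{span}\{\pi_x\}$.

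Suppose that $\pi_{w_j}\ne0$, and interchange the names of $x$ and $w_j$. The spaces $\Pi_i$ are unchanged, and (5) remains true for $i\le r-m$. Every node other than $f_1,\ldots,f_{r-m}$ now has the same out-neighbors as in the $k$-perfect graph. The induction therefore continues to $i=r$.

Suppose instead that $\pi_{w_j}=0$. Equation (4) for $w_j$ gives $\sum_{x'\text{ spare}}A_{x'w_j}\pi_{x'}\in\Pi_{r-m}$. A spare node with value $r-m$ has a nonzero coefficient here, so $\dim\Pi_r\le d-1$.

For $i>r-m$, we have $f_i=w_h$ with $h\le r-m$, because $r-2m$ and $r-m$ are sweeps. The node that carries the out-neighbors of $f_i$ after the twist therefore has its row in $\Pi_h$. Differentiate this relation as in Lemma 1, leaving $\dot\pi_x$ unexpanded. Induction on $i$ gives $\pi_{w_i}\in\Pi_r+\operatorname{span}\{\dot\pi_x\}$. Again $\dim\mathcal P\le d$. ∎

## IV. Robustness of the Guaranteed Dimension

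We next show that every graph with more than $M_k$ edges admits weights with more than $d$ uncontrollable modes.

### A. Creating uncontrollable modes

From now on, vectors are indexed by $W$. For $v\in V$, put
$$\sigma(v)=\{w\in W:w=v\text{ or }(v,w)\in E(G)\}.$$
Let $\varepsilon_v=e_v$ for $v\in W$, and $\varepsilon_v=0$ for $v\in Z$.

A *mode list* is a finite list of pairs $(q,\lambda)\in\mathbb R^W\times\mathbb R$, with nonzero vectors $q$ and distinct numbers $\lambda$. Given such a list, let $Y\subseteq\mathbb R^W$ be the orthogonal complement of its vectors. Let $\mathcal R_v$ be the real vector space of polynomial vectors
$$c(s)=a-\tau s\varepsilon_v,\qquad a\in\mathbb R^{\sigma(v)},\ \tau\in\mathbb R,$$
that satisfy $q^Tc(\lambda)=0$ for every pair in the list.

The *required coordinates* on $\mathcal R_v$ are $a_w$ for $w\in\sigma(v)\setminus\{v\}$, and also $\tau$ if $v\in W$. The list is *feasible* if no required coordinate vanishes identically on its space $\mathcal R_v$. The empty list is feasible.

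A real vector space is not a finite union of proper subspaces. For a feasible list, each $\mathcal R_v$ therefore contains a vector $a_v-s\varepsilon_v$ with all required coordinates nonzero. The vectors $a_v$ are the $W$-parts of the columns of some $A\in\mathcal Q(G)$. After extension by zeros, every listed vector satisfies $q^TA=\lambda q^T$ and $q^TB=0$. The eigenvalues are distinct, so a feasible list of length $D$ has independent vectors, and
$$\gamma(G)\le n-D. \tag{6}$$

For a subspace $\mathcal M$ of $\mathbb R(s)^W$ over the field $\mathbb R(s)$, define
$$\delta_v=\dim_{\mathbb R}\mathcal R_v/(\mathcal R_v\cap\mathcal M).$$

**Lemma 2.** Suppose that the list is feasible, $\dim\mathcal M<N$, and no $\delta_v$ equals 1. Then a pair $(q,\lambda)$ can be appended so that:

1. the new list is feasible;
2. $q$ is orthogonal to every constant vector in $\mathcal M$;
3. for every $S\subseteq W$ with $Y\cap\mathbb R^S\not\subseteq\mathcal M$, the dimension of $Y\cap\mathbb R^S$ drops by one.

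*Proof:* Choose a basis $p_1(s),p_2(s),\ldots$ of the annihilator of $\mathcal M$ consisting of polynomial vectors. Put $q=\sum_i\eta_ip_i(\lambda)$. For a polynomial vector $c$, the expression $\phi_c=q^Tc(\lambda)$ is a polynomial in $(\eta,\lambda)$. It vanishes identically exactly when $c\in\mathcal M$. This gives property 2, and shows that $\mathcal R_v$ does not change when $\delta_v=0$.

Select the following finitely many vectors outside $\mathcal M$:

- one constant vector;
- one vector of $Y\cap\mathbb R^S$ for each $S$ in property 3;
- for each $v$ with $\delta_v\ge2$ and each required coordinate $\ell$ on $\mathcal R_v$, one vector $c\in\mathcal R_v$ with $\ell(c)=0$.

The last choice is possible because $\ker\ell$ has codimension one. Choose real $(\eta,\lambda)$, with $\lambda$ new, so that $\phi_c\ne0$ for every selected $c$. Then $q\ne0$ and property 3 holds.

Finally, let $\delta_v\ge2$, and take $c'\in\mathcal R_v$ with $\ell(c')\ne0$. Subtracting a suitable multiple of the selected $c\in\ker\ell$ enforces the new equation without changing $\ell(c')$. So the new list is feasible. ∎

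**Algorithm 1.** Start with the empty list and $\mathcal M=0$. While $\dim\mathcal M<N$, do the following.

- If some node $v$ has $\delta_v=1$, *freeze* it: replace $\mathcal M$ by the $\mathbb R(s)$-span of $\mathcal M\cup\mathcal R_v$.
- Otherwise, append a pair as in Lemma 2.

A freezing raises $\dim\mathcal M$ by one, and the frozen node has $\delta_v=0$ afterwards. A feasible list has at most $N$ pairs. The algorithm therefore stops, after freezing $N$ distinct nodes $v_1,\ldots,v_N$.

Let $l_h$ be the length of the list when $v_h$ is frozen. Let $U_h=Y\cap\mathcal M$ just after this freezing, with $U_0=0$, and put $\rho_h=\dim U_h$. Appending a pair does not change $Y\cap\mathcal M$, so $U_0\subseteq\cdots\subseteq U_N$. With $D=l_N$ and $R=N-D$, the space $U_N$ is the final $Y$, and $\rho_N=R$.

**Lemma 3.** For every $h\in[1,N]$, the following hold.

(a) $|\sigma(v_h)|\le l_h+\rho_h$. Equality implies $U_h\subseteq\mathbb R^{\sigma(v_h)}$.

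(b) $\rho_h\le h$. If $H=W\cap\{v_1,\ldots,v_h\}$, then $\dim(U_N\cap\mathbb R^H)\ge\rho_h+|H|-h$.

(c) If $S\subseteq W$ and $U_N\cap\mathbb R^S\not\subseteq U_{h-1}$, then $|S|\ge l_h+\dim(U_N\cap\mathbb R^S)$.

*Proof:* When $v_h$ is frozen, $Y\cap\mathbb R^{\sigma(v_h)}$ lies in $\mathcal R_{v_h}$, and hence in $U_h$. Its dimension is at least $|\sigma(v_h)|-l_h$. This proves (a).

For (b), extend a basis of $U_h$ to a basis of $U_h+\mathbb R^H$ by vectors $e_v$, $v\in H$. After the $h$th freezing, $\mathcal M$ contains a vector $e_v-a_v/s$ for each such $v$. Substituting these for the $e_v$ gives a family that is independent over $\mathbb R(s)$, as is seen by letting $s\to\infty$. Thus $\dim(U_h+\mathbb R^H)\le h$, which gives both claims.

For (c), consider any of the first $l_h$ appending steps. At that step, $Y\cap\mathbb R^S$ contains $U_N\cap\mathbb R^S$, while $Y\cap\mathcal M\subseteq U_{h-1}$. So $Y\cap\mathbb R^S\not\subseteq\mathcal M$, and its dimension drops by one. ∎

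### B. The tight bound

The following is our first main result.

**Theorem 2.** For $1\le m<k\le n$, the maximum of $|E(G)|$ over all graphs with $\gamma(G)\ge k$ is $M_k$.

*Proof:* Theorem 1 shows that $M_k$ is attained. Conversely, let $\gamma(G)\ge k$ and run Algorithm 1. By (6), $R\ge r$.

For $i\in[1,R]$, let $h_i$ be the first $h$ with $\rho_h\ge i$, and put $L_i=l_{h_i}$. Set $L_i=0$ for $i\le0$. We claim that
$$h_i\ge i+L_{i-m}. \tag{7}$$
For $i\le m$, this follows from $\rho_h\le h$. For $i>m$, let $H$ be the set of Lemma 3(b) at $h=h_i$. Since $|H|\ge h_i-m$,
$$\dim(U_N\cap\mathbb R^H)\ge i+|H|-h_i\ge i-m.$$
This space is thus not contained in $U_{h_{i-m}-1}$. Lemma 3(c) gives $|H|\ge L_{i-m}+i+|H|-h_i$, which is (7).

We have $l_i\le L_i$, because $i\le h_i$. Also, $\sum_h(R-\rho_h)=\sum_i(h_i-1)$. Lemma 3(a) and (7) now give
$$
\begin{aligned}
n^2-|E(G)|&\ge\sum_{h=1}^N\bigl(N-|\sigma(v_h)|\bigr)\\
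&\ge\sum_{h=1}^N(D-l_h)+\sum_{h=1}^N(R-\rho_h)\\
&\ge\sum_{i=1}^{R-m}(D-L_i)+\sum_{i=1}^R(i-1+L_{i-m})\\
&=\psi(R)\ge\psi(r),
\end{aligned}\tag{8}
$$
where an empty sum is zero. ∎

**Definition 3.** Let $\gamma(G)\ge k$. A set $E^*$ of non-edges is *$k$-additive* if $\gamma(G+E')\ge k$ for every $E'\subseteq E^*$. A largest such set is *critical*, and its size is denoted by $n^c_{\rm add}(G,k)$.

**Corollary 1.** If $\gamma(G)\ge k$, then $n^c_{\rm add}(G,k)\le M_k-|E(G)|$. Equality holds if $G$ is $k$-constructed. In that case, the edges of its $k$-perfect graph that are absent from $G$ form a critical set.

*Proof:* Theorem 2 gives the inequality. Adding any subset of the stated edges leaves the graph $k$-constructed, so Theorem 1 applies. ∎

Every SSC network is $n$-constructed [1, Theorem 3], so the case $k=n$ recovers [1, Theorem 6]. More generally, suppose that zero forcing in $G$ can perform $r$ forces whose last $\mu$ lie on different chains. Then $G$ is $k$-constructed with $\theta\equiv r-\mu$. For $m=1$, this covers every network whose derived set has at least $k$ nodes.

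## V. Characterization of the Extremal Graphs

We now examine equality in (8). In the following discussion, $\gamma(G)\ge k$ and $|E(G)|=M_k$.

Since $\psi$ is strictly increasing, $R=r$ and $D=d$. The only missing edges go from a frozen node $v$ to $W\setminus\sigma(v)$. Setting $l_i=0$ for $i\le0$, the other equalities in (8) give
$$|\sigma(v_h)|=l_h+\rho_h,\qquad L_i=l_i,\qquad h_i=i+l_{i-m} \tag{9}$$
for $h\in[1,N]$ and $i\in[1,r]$. They also give $l_h=d$ for $h>r-\mu$. The $h_i$ are distinct, so $\rho_{h_i}=i$.

Put $f_i=v_{h_i}$, $S_i=\sigma(f_i)$, $S_0=\emptyset$, and $C_i=S_i\setminus S_{i-1}$. Call $\theta\in[0,r-1]$ a *jump* if $l_{\theta+1}>l_\theta$. If jumps exist, let $\alpha$ be the first, and put $\beta=\alpha+m$. For $0\le\theta<r-m$, let $X_\theta$ be the set of nodes frozen strictly between $f_{\theta+m}$ and $f_{\theta+m+1}$.

**Lemma 4.** The following statements hold.

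(i) $S_1\subset\cdots\subset S_r=W$, $|S_i|=i+l_i$, and $|X_\theta|=|C_{\theta+1}|-1$. Every node $v$ not frozen before $f_i$ has $\sigma(v)\supseteq S_i$.

(ii) All jumps lie in $[\alpha,\min\{\beta,r-\mu\}]$. Every $x\in X_\theta$ has $\sigma(x)\supseteq S_{\theta+m}$ and $|\sigma(x)|=|S_{\theta+m+1}|-1$.

(iii) If $\theta$ is a jump, the nodes frozen up to and including $f_{\theta+\mu}$ lie in $Z\cup S_\theta$. If $r\ge m$, they exhaust this set.

(iv) Either $f_i\in Z$, or $f_i\in\sigma(v)$ for a node $v$ frozen before $f_i$.

*Proof:* (i) The sizes follow from (9). By Lemma 3(a), $U_h\subseteq\mathbb R^{\sigma(v_h)}$. By Lemma 3(c), the support of $U_{h_i}$ has at least $i+l_i$ nodes, so it equals $S_i$. The inclusions follow because the $U_h$ increase and unfrozen nodes have $\sigma=W$.

(ii) There is no jump beyond $r-\mu$, since $l_h=d$ there. If $\beta<i<r$, then $h_i>i$, so $l_{i+1}\le L_i=l_i$. Hence there is no jump beyond $\beta$, and $l_h=d$ for $h>\beta$. A node $v_h\in X_\theta$ has $\rho_h=\theta+m$ and $h>\theta+m\ge\beta$. Now use (9) and (i).

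(iii) Let $h=h_{\theta+\mu}=\theta+\mu+l_\theta$, and let $H$ be as in Lemma 3(b). The space $K=U_N\cap\mathbb R^H$ has dimension at least $|H|-l_\theta$. Since $l_{\theta+1}>l_\theta$, Lemma 3(c) forces $K\subseteq U_{h_{\theta+1}-1}$. The latter space has dimension $\theta$ and support $S_\theta$. Thus $|H|\le\theta+l_\theta$.

If $r<m$, then $\theta=0$ and $H=\emptyset$. Otherwise $|H|\ge h-m=\theta+l_\theta$. Then all control nodes have been frozen, $\dim K=\theta$, and $H=S_\theta$.

(iv) Just before $f_i$ is frozen, $\mathcal R_{f_i}\cap\mathcal M$ is a hyperplane of $\mathcal R_{f_i}$ that does not contain its subspace $U_{h_i}$. So these two subspaces together span $\mathcal R_{f_i}$. If $f_i\in W$, then $\mathcal M$ must contain a vector with a nonconstant entry at $f_i$. But $\mathcal M$ is supported in the union of the sets $\sigma(v)$ of the nodes already frozen. ∎

The next theorem is our second main result.

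**Theorem 3.** Let $1\le m<k\le n$. A graph with $M_k$ edges satisfies $\gamma(G)\ge k$ if and only if it is $k$-perfect or twisted $k$-perfect.

*Proof:* Sufficiency is Theorem 1. For necessity, call $G$ *wide* if $\beta$ is defined and is a jump. By Lemma 4, every $\sigma(v)$ is one of the sets $S_i$, except when $G$ is wide and $v\in X_\alpha$.

*A covering argument.* Let $Y'\subseteq\mathbb R^W$ have dimension less than $r$. Consider the linear space of $W\times V$ matrices that map $\mathbb R^Z\oplus Y'$ into $Y'$ and whose $v$th column is supported in $\sigma(v)$ for every $v$. A non-loop edge into $W$ is *covered* if some matrix of this space is nonzero at its position.

Not all such edges can be covered. Otherwise a generic matrix of the space would extend to some $A\in\mathcal Q(G)$ leaving $\mathbb R^Z\oplus Y'$ invariant, which would give $\gamma(G)<k$.

We obtain $Y'$ from a subspace $P\subseteq\mathbb R^W$ and an index $p\in[1,r]$. The *leading set* of $q\ne0$ is the first nonempty set $\operatorname{supp}(q)\cap C_i$. A node $w$ is *pinned* if $\{w\}$ is the leading set of a vector of $P$. By duality, $w\in C_i$ is pinned exactly when all vectors in $\mathbb R^{S_i}\cap P^\perp$ vanish at $w$. Choose $g_i\in\mathbb R^{S_i}\cap P^\perp$ nonzero at every unpinned node of $C_i$, and put
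$$Y'=\operatorname{span}\{g_i:i\ne p\}.$$
There are two basic ways to cover edges.

- **(C1)** If $i\ne p$ and $\operatorname{supp}(g_i)\subseteq\sigma(v)$, then $g_ie_v^T$ covers the edges from $v$ to the unpinned nodes of $C_i$.
- **(C2)** If $q\in P$ has support $\{v:w\in\sigma(v)\}$, then $e_wq^T$ covers all edges into $w$.

By (C1), we reach a contradiction as soon as we cover the edges into $C_p$, the edges into pinned nodes, and, if $G$ is wide, the edges from $X_\alpha$ to $W\setminus S_\beta$.

For a jump $\theta<r-m$, let $\chi_\theta$ be the indicator vector of $W\setminus(S_\theta\cup X_\theta)$. By Lemma 4(iii), its support consists of the nodes not frozen before $f_{\theta+m+1}$. Its leading set is $C_{\theta+1}\setminus X_\theta$.

*Step 1: For each jump $\theta<r-m$, there is $y_\theta\in C_{\theta+m+1}$ such that*
$$\sigma(x)=S_{\theta+m+1}\setminus\{y_\theta\}\quad\text{for all }x\in X_\theta. \tag{10}$$

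This follows from Lemma 4(ii) unless $G$ is wide and $\theta=\alpha$. In that case, take $p=\beta+1$. Let $P$ consist of the vectors that vanish on $S_\alpha$ and are given on $W\setminus S_\alpha$ by a polynomial of degree less than $|X_\alpha|$ in the node label.

Since $|C_{\alpha+1}|=|X_\alpha|+1$, every nonzero vector of $P$ has at least two nonzero entries in $C_{\alpha+1}$. So no node is pinned, and any vector can be moved into $P^\perp$ by changing its entries in $C_{\alpha+1}$.

For $i>p$, the set $C_i$ is a singleton $\{w\}$. We may therefore choose $g_i=e_w-b_w$, where $b_w$ is supported in $C_{\alpha+1}\cup C_p$ and equals 1 on $C_p$. For $w\in S_p$, put $b_w=e_w$. In both cases, $b_w\in\mathbb R^{S_p}$ and $e_w-b_w\in Y'$.

Fix $x\in X_\alpha$. The monic polynomial with root set $X_\alpha\setminus\{x\}$ gives a vector $q\in P$ with support $\{x\}\cup\operatorname{supp}\chi_\alpha$. For $w\in\sigma(x)$, the matrix
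$$b_wq^T+q_x(e_w-b_w)e_x^T$$
belongs to our space. It covers $(x,w)$ and all edges from $\operatorname{supp}\chi_\alpha$ into $\operatorname{supp}b_w$.

Hence an uncovered edge must go from $\operatorname{supp}\chi_\alpha$ to a node $y_\alpha\in C_p$ at which all these vectors $b_w$ vanish. This means that $\sigma(x)\subseteq S_p\setminus\{y_\alpha\}$ for every $x\in X_\alpha$. Comparing sizes proves (10).

It follows that $\chi_\theta$, when it belongs to $P$, covers all edges into $y_\theta$ by (C2). If $G$ is wide, define $\omega_v=v$ on $W\setminus S_\alpha$ and $\omega_v=0$ on $S_\alpha$. When $\omega\in P$, it similarly covers all edges into $C_{\beta+1}\setminus\{y_\alpha\}$. These include all edges from $X_\alpha$ to $W\setminus S_\beta$.

*Step 2: For each jump $\theta<r-m$, we have $X_\theta\subseteq C_{\theta+1}$, except possibly when $G$ is wide, $\theta=\alpha$, and $|X_\alpha|=1$.*

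Suppose the inclusion fails. Then the leading set of $\chi_\theta$ has at least two nodes. Take $p=\theta+m+1$.

If $G$ is not wide, let $P=\operatorname{span}\{\chi_\theta\}$. No node is pinned, and the edges into $C_p=\{y_\theta\}$ are covered, a contradiction.

If $G$ is wide, let $P=\operatorname{span}\{\chi_\theta,\omega\}$. When $\theta>\alpha$, a vector $\omega+c\chi_\theta$ has no zero in $C_{\alpha+1}$. When $\theta=\alpha$ and $|X_\alpha|\ge2$, it has at most one zero there, while $|C_{\alpha+1}|\ge3$. In both cases no node is pinned, and $\chi_\theta$ and $\omega$ cover the remaining edges. This is again a contradiction.

Call $G$ *exceptional* if it is wide and $X_\alpha=\{x\}$ with $x\notin C_{\alpha+1}$.

*Step 3: If $G$ is wide and $\beta<r-m$, then $C_{\beta+1}\setminus X_\beta=\{y_\alpha\}$, and $G$ is not exceptional.*

By Step 2, $C_{\beta+1}\setminus X_\beta$ is a singleton $\{w\}$. Take $p=\beta+m+1$, so that $\chi_\beta$ covers the edges into $C_p$.

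If $w\ne y_\alpha$, let $P=\operatorname{span}\{\chi_\beta,\omega\}$. Only $w$ is pinned, and $\omega$ covers all remaining edges, including those into $w$. This contradiction shows that $w=y_\alpha$.

If $G$ is exceptional, let $P=\operatorname{span}\{\chi_\beta,\chi_\alpha\}$. The leading set of $\chi_\alpha+c\chi_\beta$ is the two-element set $C_{\alpha+1}$, so only $y_\alpha$ is pinned. The edges into $y_\alpha$ are covered by $\chi_\alpha$. Since $g_{\beta+1}$ vanishes at $y_\alpha$, its support lies in $\sigma(x)$, and (C1) covers the remaining edges from $x$. This is a contradiction.

*Step 4: Identifying the graph.*

Suppose first that $G$ is not exceptional. Choose $w_i\in C_i$ so that $w_{\theta+1}\notin X_\theta$ for each jump $\theta<r-m$, and so that $w_{\beta+1}=y_\alpha$ if $G$ is wide. Step 3 makes these requirements compatible. Declare the other nodes of $C_{\theta+1}$ spare, with value $\theta$.

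The spare nodes of value $\theta<r-m$ form $X_\theta$. Those of value $r-\mu$ are not frozen up to $f_r$, by Lemma 4(iii). In particular, no $f_i$ is spare.

By (10), every node $v$ frozen before $f_i$ has $\sigma(v)\subseteq S_i\setminus\{w_i\}$. Lemma 4(iv) then shows that the pairs $f_i\to w_i$ form a list of forces. By Lemma 4(ii) and (iii), the jumps are sweeps and differ by at most $\mu$.

The equalities $\sigma(f_i)=S_i$ give exactly the missing pairs of types 1 and 2 in Definition 1. Equation (10) gives those of type 3, since $y_\theta=w_{\theta+m+1}$ and all later sets $C_i$ are singletons. Every other node has $\sigma=W$. Hence $G$ is $k$-perfect.

Finally, suppose that $G$ is exceptional. Step 3 gives $\beta=r-m$, so $\alpha=r-2m$. Let $\theta'$ be the second jump. By Lemma 4(iii), $x\in S_{\theta'}\setminus S_\alpha$. Thus $C_j=\{x\}$ for some $j\in[\alpha+2,\theta']$.

Exchange the out-neighbors of $x$ and a node $x'\in C_{\alpha+1}$, and also their places in the freezing order. Both nodes lie in $S_{\theta'}\setminus S_\alpha\subseteq\sigma(f_\beta)$, and both are frozen after $f_\beta$. So the conclusions of Lemma 4 and Steps 1–3 remain true, now with $X_\alpha=\{x'\}\subseteq C_{\alpha+1}$. The preceding argument used only these conclusions, so the new graph is $k$-perfect, with $w_j=x$. Therefore $G$ is twisted $k$-perfect. ∎

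**Remark 1.** For $k<n$, equality in Corollary 1 can fail even for SSC networks. Let $m=3$ and $k=6<n$. By Theorem 3, every extremal graph misses edges from two different control nodes. Consider a path from one control node through all of $W$, with the other two control nodes pointing to every node. This network is SSC, but lies in no extremal graph.

## VI. Target Controllability and LTV Networks

A set $T$ of nodes is *strongly target controllable* if, for every $A\in\mathcal Q(G)$, the controllable subspace projects onto $\mathbb R^T$ [5], [6]. This subspace contains $\mathbb R^Z$, so we may assume $T\supseteq Z$.

**Corollary 2.** Let $T\supseteq Z$ have $k>m$ nodes. The maximum number of edges in a graph for which $T$ is strongly target controllable is $M_k$.

*Proof:* Such a graph has $\gamma(G)\ge k$, so Theorem 2 applies. Conversely, take a $k$-perfect graph with core $T$. For constant $A$, the space $\{p(t):p\in\mathcal P\}$ is the orthogonal complement of the controllable subspace at every time. By Lemma 1, it contains no nonzero vector supported in $T$. Hence the projection is onto. ∎

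Now let $E_0\subseteq E_1\subseteq V\times V$ be sets of permanent and allowed edges. Consider the family of all systems (3) in which $A(t)$ is piecewise continuous and, for almost every $t$, belongs to $\mathcal Q(G_t)$ for some graph with $E_0\subseteq E(G_t)\subseteq E_1$.

**Theorem 4.** Let $m<k\le n$ and $t_0<t_1$. If the reachable subspace from $t_0$ to $t_1$ has dimension at least $k$ for every system in the family, then $|E_1|\le M_k$. The bound is attained when $E_1$ is the edge set of a $k$-perfect graph and $E_0$ is its set of chain edges.

*Proof:* The family contains every constant matrix in the qualitative class of $(V,E_1)$, so Theorem 2 gives the bound. Lemma 1 shows that it is attained. ∎

## VII. Conclusion

For directed networks with arbitrary nonzero real weights and free diagonal entries, we found the largest number of edges compatible with each guaranteed dimension of the controllable subspace, and classified the graphs that attain it. This gave critical additive edge-sets for $k$-constructed networks, and tight bounds for target controllability and for time-varying structures. For networks that are not $k$-constructed, we only bound the critical additive number. The constructions remain valid for Laplacian weights, but the upper bound uses unrestricted weights and is not claimed for that smaller class.
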